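# A ONE-SUM PROOF OF THE ADVERSARIAL ROBUSTNESS OF COUNT-MIN SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min Sketch estimates frequencies in a stream of insertions and deletions. The paper *Adversarial Robustness of Count-Min Sketch* shows that, given enough rows, it stays accurate against an adaptive user. It proves one theorem for the random oracle model and another for universal hashing.

We derive both from a single application of Markov's inequality to a single sum. The proof quotes no tail bound, estimates no binomial coefficient, and needs no reduction to a non-adaptive adversary.

The random oracle theorem is obtained with its original constants. The universal hashing theorem has a misprinted row bound. We prove it under the hypothesis that its original proof uses, and we show that this correction is necessary.

## 1 INTRODUCTION

A frequency estimator tracks how often each item occurs in a changing multiset without keeping a counter for every item. Count-Min Sketch (CMS), due to Cormode and Muthukrishnan (2005), does this with $R$ hash tables of $B$ counters each. Its classical analysis assumes that the input is chosen independently of the hash functions.

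**Adversarial robustness.** That assumption fails when earlier answers influence later operations. Following Ben-Eliezer et al. (2022), we ask that with probability at least $1-\delta$, all answers given to an adaptive adversary be accurate. The paper named in the abstract, which we cite as ARCMS, establishes this guarantee for CMS in its Theorems 6 and 7.

**Our results: one proof for both models.** Let $\boldsymbol a$ be the current frequency vector. We show that for any $\lambda>1$, with probability at least $1-\delta$, no answer is too large by more than

$$\frac{\|\boldsymbol a\|_1}{\ln\lambda}\left(\frac{\lambda-1}{B}+\frac{1}{R}\ln\frac{n^2}{2\delta}\right).$$

In the random oracle model, $n$ bounds the number of elements that the adversary uses. For universal hashing, $n$ is the domain size $S$. The two theorems are the substitutions $\lambda=2$ and $\lambda=eS^{1/k}$.

**Our results: correcting the row bound.** Our version of Theorem 7 of ARCMS implies the printed one whenever $\delta\le 1/(2S^2)$. Section 4 shows that the printed statement is false in general, and that the exponent 2 in this condition cannot be lowered. The robustness proof does not depend on that section.

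**Related results.** Like ARCMS, we control the number of rows in which two elements collide. The inequality that turns this into an error bound appears already in Ganguly and Majumder (2006, Lemma 2). Nelson et al. (2012, Section 2) apply the same idea to random codes, using the Chernoff bound and a union bound. Exponential weights are the classical device behind the Chernoff bound itself, and bounding a maximum by a sum of exponentials is also standard (Boucheron et al. (2013), Section 2.5). The observation that an unused element has fresh hash values is made in ARCMS.

We claim none of these ingredients as new. Our contribution is to combine them so that one calculation replaces all the intermediate results. Appendix A gives a detailed comparison.

## 2 REVIEW OF THE PROBLEM AND THE SKETCH

**Frequency estimation.** Let $[m]=\{0,\dots,m-1\}$, and let the domain be $\Omega=[S]$. The vector $\boldsymbol a\in\mathbb R_{\ge0}^{\Omega}$ starts at zero. An *update* $(x,\Delta)$ adds $\Delta\in\mathbb R$ to $a_x$ and must leave it non-negative. A *point query* $x$ asks for an estimate $\widehat a_x$. The answer is an *$\epsilon$–estimate* if $a_x\le\widehat a_x\le a_x+\epsilon\|\boldsymbol a\|_1$.

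The adversary chooses each operation as a function of its own coins and the earlier answers. It *uses* $x$ if it updates or queries $x$.

**The construction.** CMS has a hash function $h_r:\Omega\to[B]$ for each row $r\in[R]$, and an $R\times B$ array $A$ that starts at zero. An update $(x,\Delta)$ adds $\Delta$ to $A[r][h_r(x)]$ in every row. A query $x$ returns $\widehat a_x=\min_r A[r][h_r(x)]$. Thus an operation on $x$ reads only the hash values of $x$, and

$$\widehat a_x-a_x=\min_{r\in[R]}\ \sum_{y\ne x:\ h_r(y)=h_r(x)}a_y\ \ge\ 0. \tag{1}$$

### 2.1 HASH FUNCTIONS

The hash functions are independent of each other and of the adversary's coins. We consider two models.

- **Random oracle model:** all values $h_r(x)$ are independent and uniform in $[B]$.
- **Universal hashing** (Carter and Wegman (1977)): $\Pr[h_r(x)=h_r(y)]\le 1/B$ for every row $r$ and all $x\ne y$.

## 3 PROVING THAT COUNT-MIN SKETCH IS ROBUST

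The following lemma contains the whole argument. The two subsections only substitute parameters.

**Lemma 1.** *Let $\lambda>1$, $\delta\in(0,1)$, and $n\ge2$. Suppose that either*

*(a) the hash functions follow the random oracle model and the adversary uses at most $n$ distinct elements, or*

*(b) the hash functions are universal and $|\Omega|=n$.*

*Then with probability at least $1-\delta$, every answer satisfies*

$$0\le \widehat a_x-a_x\le\frac{\|\boldsymbol a\|_1}{\ln\lambda}\left(\frac{\lambda-1}{B}+\frac1R\ln\frac{n^2}{2\delta}\right). \tag{2}$$

*In case (b), this holds on an event that depends only on the hash functions, simultaneously for all $x$ and $\boldsymbol a$.*

*Proof.* Let $c(x,y)$ be the number of rows $r$ with $h_r(x)=h_r(y)$. In case (a), write $x\prec y$ if the adversary uses both elements and uses $x$ first. In case (b), write $x\prec y$ if $x<y$. Consider the following sum of at most $n^2/2$ terms:

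$$W=\sum_{x\prec y}\lambda^{c(x,y)}.$$

Conditioned on $x\prec y$, the two elements collide independently in each row, with probability at most $1/B$. In case (b) this is the hypothesis. In case (a), the hash values of $y$ are not read before $y$ is first used. Whether $x\prec y$ is therefore determined by the adversary's coins and the hash values of the other elements. Given all of these, the values $h_r(y)$ are still independent and uniform.

Each collision multiplies a term by $\lambda$, so

$$\mathbb E[W]\ \le\ \sum_{x\neq y}\Pr[x\prec y]\left(1+\frac{\lambda-1}{B}\right)^R\ \le\ \frac{n^2}{2}\,e^{(\lambda-1)R/B}\ =:\ M.$$

By Markov's inequality, $W\le M/\delta$ with probability at least $1-\delta$. In that case $c(x,y)\le\log_\lambda(M/\delta)$ for every pair in the sum. These include, in one order or the other, every pair of a queried element $x$ and an element $y\ne x$ with $a_y>0$. The minimum in (1) is at most the average over the rows, so

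$$\widehat a_x-a_x\ \le\ \frac1R\sum_{y\ne x}c(x,y)\,a_y\ \le\ \frac{\log_\lambda(M/\delta)}{R}\,\|\boldsymbol a\|_1 .$$

Substituting the value of $M$ gives (2). $\square$

### 3.1 THE RANDOM ORACLE MODEL

Taking $\lambda=2$ gives Theorem 6 of ARCMS with its exact parameters.

**Theorem 2.** *Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$, and a positive integer $Q$. In the random oracle model, suppose that*

$$B\ge\frac2\epsilon\qquad\text{and}\qquad R\ge\frac{12}{\epsilon}\ln Q+\frac6\epsilon\ln\frac1\delta .$$

*Then an adversary that performs at most $Q$ operations receives only $\epsilon$–estimates, with probability at least $1-\delta$.*

*Proof.* If $Q=1$, at most one element is used and any answer is exact. Otherwise, apply Lemma 1(a) with $n=Q$ and $\lambda=2$. Since $\ln(Q^2/\delta)\le\epsilon R/6$, the coefficient of $\|\boldsymbol a\|_1$ in (2) is at most

$$\frac{\epsilon/2+\epsilon/6}{\ln 2}=\frac{2/3}{\ln 2}\,\epsilon<\epsilon. \qquad\square$$

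### 3.2 UNIVERSAL HASHING

A larger $\lambda$ trades more buckets for fewer rows.

**Theorem 3.** *Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$, and $k>0$. For universal hashing on a domain of size $S\ge2$, suppose that*

$$B\ge\frac{eS^{1/k}}{\epsilon}\qquad\text{and}\qquad R\ge\frac k\epsilon\left(2+\log_S\frac1{2\delta}\right).$$

*Then with probability at least $1-\delta$ over the hash functions, CMS returns only $\epsilon$–estimates on every sequence of operations.*

*Proof.* Apply Lemma 1(b) with $n=S$ and $\lambda=eS^{1/k}$. The bound on $R$ says that $\frac1R\ln\frac{S^2}{2\delta}\le\epsilon(\ln S)/k$. Hence the coefficient of $\|\boldsymbol a\|_1$ in (2) is at most

$$\frac{\epsilon+\epsilon(\ln S)/k}{1+(\ln S)/k}=\epsilon. \qquad\square$$

The same substitution in Lemma 1(a) gives this trade-off in the random oracle model, with $Q\ge 2$ in place of $S$.

**Comparison with the printed statement.** Put $L=\log_S\frac1{2\delta}$. Theorem 7 of ARCMS has the same bound on $B$ and the same conclusion, but its row bound is printed as

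$$R\ge 2kL/\epsilon. \tag{3}$$

Its proof uses the inequality $S^{-\epsilon R/k}\le S^{-2-L}$, which is exactly our hypothesis $R\ge k(2+L)/\epsilon$. If $L\ge2$, that is, if $\delta\le1/(2S^2)$, then (3) implies our hypothesis. In that range Theorem 3 contains the printed statement.

## 4 AN ATTACK ON THE PRINTED PARAMETERS

Suppose that two elements $x\ne y$ collide in every row. Inserting $y$ into the empty sketch and querying $x$ gives error $\|\boldsymbol a\|_1$, so the answer is not an $\epsilon$–estimate for any $\epsilon<1$. An adversary reaches this query by inserting each element in turn, querying all the others, and deleting it again.

For example, the parameters $S=256$, $k=2$, $\epsilon=1/2$, $\delta=1/4$, $R=1$, and $B=87$ satisfy (3) and $B\ge eS^{1/k}/\epsilon$. Since $B<S$, two elements collide in the only row, and the attack always succeeds. The printed statement in fact fails for $L$ arbitrarily close to 2.

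**Claim 4.** *For every $L\in(0,2)$, there are a positive integer $k$ and an $\epsilon\in(0,1)$ with the following property. For all large $S$ and $\delta=S^{-L}/2$, Theorem 3 becomes false if its row bound is replaced by (3).*

*Proof.* Choose positive integers $R$ and $k$ with $\max\{2,2L\}<R/k<2+L$. Put $\epsilon=2kL/R<1$, so that (3) holds. Let $B=\lceil eS^{1/k}/\epsilon\rceil$, and use fully random hash functions, which are universal.

The $S$ vectors $(h_r(x))_{r\in[R]}$ are independent and uniform in a set of size $N=B^R=\Theta(S^{R/k})$. Two of them coincide with probability

$$1-\prod_{i=0}^{S-1}\left(1-\frac iN\right)\ \ge\ 1-e^{-S(S-1)/(2N)}\ =\ \Theta\!\left(S^{2-R/k}\right).$$

Since $2-R/k>-L$, this exceeds $\delta$ for all large $S$. $\square$

## REFERENCES

ARCMS. *Adversarial Robustness of Count-Min Sketch.* Manuscript, no authors listed.

O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *Journal of the ACM*, 69(2), 2022.

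S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. In *STOC*, 1977.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

S. Ganguly and A. Majumder. CR-precis: A deterministic summary structure for update data streams. arXiv:cs/0609032, 2006.

J. Nelson, H. L. Nguyễn, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

## A RELATIONSHIP TO PREVIOUS PROOFS

All the proofs discussed here share the step that bounds the minimum over rows by the average. They differ in how they bound the collision counts.

ARCMS uses two different tail estimates, and neither yields both theorems. For the random oracle model, it quotes a Chernoff bound whose exponent never exceeds $\epsilon R/3$, however large $B$ is. For universal hashing, it takes a union bound over sets of $t=\lceil\epsilon R\rceil$ rows and estimates $\binom Rt$. The resulting bound $(e/(\epsilon B))^t$ is vacuous at $B=2/\epsilon$. The one-line computation of $\mathbb E[W]$ replaces both estimates.

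ARCMS also handles adaptivity in two stages: it proves a lemma for a fixed set of elements, then relabels the adversary's choices to reduce to that set. In Lemma 1, linearity of expectation treats one pair at a time, and the adversary is left unchanged.

The random code argument of Nelson et al. (2012) rests on a quoted Chernoff bound. It gives asymptotic parameters for a fixed domain, and it does not treat adaptively chosen elements. Our expectation is the first step of the usual proof of that bound. We need none of its later steps, which optimize $\lambda$ and then estimate the resulting function $(1+u)\ln(1+u)-u$. The only outside facts in Lemma 1 are Markov's inequality and $1+u\le e^u$.

Ganguly and Majumder (2006) bound collisions by the Chinese Remainder Theorem. Their argument concerns specific deterministic hash functions and does not cover either model considered here.
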